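\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\Th}{\mathbf{\Theta}}

\title{Sound Super-Structures with a Simpler Proof\\ and Weaker Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact search for a causal graph is often restricted to the support of the inverse covariance matrix. Ng, Zheng, Zhang, and Zhang showed that, in the linear Gaussian setting, this restriction loses no true edge if and only if single shielded-collider-faithfulness holds. Their proof expresses the entries of that matrix through the edge weights and noise variances. In this work, we give a proof without this computation. It rests on one observation: a Bayesian update by a positive likelihood can be undone. Consequently, two variables with no common child are adjacent exactly when they are dependent given all the others. The super-structure theorem and its companion on the moralized graph follow at once. The argument uses neither linearity nor Gaussianity, so both theorems extend to the Markov network of any causally minimal Bayesian network with a positive density.
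\end{abstract}

\section{Introduction}
Causal discovery aims to recover a directed acyclic graph (DAG) from observational data. The classical guarantees for constraint-based methods \citep{Spirtes2000} and greedy score-based methods \citep{Chickering2002} assume faithfulness, which frequently comes close to failing \citep{Uhler2013}. Exact search is correct under a weaker condition \citep{Raskutti2018,Ng2021}, but it is expensive. It is therefore often confined to a \emph{super-structure} \citep{Perrier2008}, an undirected graph that should contain every edge of the true DAG.

One line of work obtains a super-structure from the inverse covariance matrix $\Th$. \citet{Loh2014} computed the entries of $\Th$ in a linear structural equation model (SEM) and deduced that its support lies in the moralized graph. From the same formula, \citet{Ng2021} derived their main theorem: in the Gaussian case, the support is a super-structure if and only if single shielded-collider-faithfulness (SSCF) holds. They also determined when the support equals the moralized graph. Recently, \citet{Jahn2026} generalized the super-structure theorem to a family of weaker assumptions, under which adjacent variables remain within bounded distance in the support. Their argument also goes through the entries of $\Th$.

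A second line of work treats general distributions through the Markov network. That this network lies in the moralized graph is classical \citep{Lauritzen1996}, and \citet[Proposition~2]{Zhang2024} characterized when the two coincide. However, they replace SSCF by single adjacency-faithfulness, which states outright that every true edge appears in the network. Their result thus assumes the conclusion of the super-structure theorem.

Our proof combines two older ideas. The first is the formula of \citet{Pearl1987} for the distribution of one variable in a Bayesian network given all the others. The second comes from case-control studies, where sampling according to the outcome leaves the odds ratio between exposure and outcome unchanged \citep{Cornfield1951}; see \citet{Didelez2010} for a graphical treatment. Conditioning on the children of a variable acts as such a sampling scheme. Our contribution is to apply these ideas to the theorems above.

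\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item We prove Theorems 1 and 2 of \citet{Ng2021}, in both directions and with no added hypothesis, from a single application of Bayes' rule.
\item We show that the same proof covers nonlinear, non-Gaussian, and discrete models under positivity and causal minimality, and that neither condition can be dropped.
\end{itemize}

\noindent{\bf Paper organization.}
Section~\ref{sec:background} fixes the notation and the model. Section~\ref{sec:super} states the two theorems and compares the proofs. Section~\ref{sec:general} gives the extension, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}
We introduce the graphs to be compared, and then record what we need from the linear Gaussian model.

\subsection{Bayesian Network and Markov Network}
Throughout, $\G$ is a DAG on the variables $\X=(X_1,\dots,X_d)$, whose distribution is $\Pd$. We write $pa(i)$ and $ch(i)$ for the indices of the parents and children of $X_i$.

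\begin{assumption}[Markov]
Conditionally on its parents in $\G$, each variable is independent of its remaining non-descendants.
\end{assumption}

All our statements concern three sets of unordered pairs $\{j,k\}$ with $j\neq k$:
\begin{align*}
\A &= \{\{j,k\}: X_j \text{ and } X_k \text{ are adjacent in } \G\},\\
\C &= \{\{j,k\}: X_j \text{ and } X_k \text{ have a common child in } \G\},\\
\U &= \{\{j,k\}: X_j \text{ and } X_k \text{ are dependent given all other variables}\}.
\end{align*}
We identify an undirected graph with its edge set. Then $\A$ is the \emph{skeleton}, $\A\cup\C$ is the \emph{moralized graph}, and $\U$ is the \emph{Markov network}. A \emph{super-structure} of $\G$ is any graph containing $\A$. A collider $X_j\to X_c\leftarrow X_k$ is \emph{shielded} if its endpoints $X_j$ and $X_k$ are adjacent, and \emph{unshielded} otherwise.

\subsection{Linear Gaussian Model}\label{sec:sem}
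The model of \citet{Ng2021} is $X_k=\sum_j \B_{jk}X_j+N_k$, with independent noises $N_k\sim\mathcal N(0,\sigma_k^2)$, $\sigma_k^2>0$, and with $\B_{jk}\neq0$ exactly when $X_j\to X_k$ is an edge of $\G$. The chain rule, applied in a topological order, gives the joint density
\begin{equation}\label{eq:factor}
p(x)=\prod_{i=1}^d p_i(x_i\mid x_{pa(i)}),
\end{equation}
where $p_k$ is the normal density with mean $\sum_j\B_{jk}x_j$ and variance $\sigma_k^2$. Each factor is positive, and for $j\ne k$,
\begin{equation}\label{eq:edge}
X_j\to X_k \text{ is an edge of } \G \iff p_k \text{ depends on } x_j .
\end{equation}
Let $q_k=p\big/\!\int p\,dx_k$ be the conditional density of $X_k$ given all other variables. By the definition of conditional independence,
\begin{equation}\label{eq:dep}
\{j,k\}\in\U \iff q_k \text{ depends on } x_j .
\end{equation}
These densities are positive and continuous, so null sets play no role.

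Let $\supp(\Th)$ be the set of pairs $\{j,k\}$, $j\neq k$, with $\Th_{jk}\neq0$. As in \citep{Ng2021}, we use the textbook fact that $\supp(\Th)=\U$. It holds by \eqref{eq:dep}, because $p\propto\exp(-x^{\mathsf T}\Th x/2)$ makes $q_k$ normal with mean $-\sum_{j\neq k}\Th_{jk}x_j/\Th_{kk}$ and variance $1/\Th_{kk}$.

\section{A Simpler Proof for Super-Structure Estimation}\label{sec:super}
We recall the assumptions and theorems of \citet{Ng2021}, and explain how Bayes' rule yields both theorems.

\subsection{Faithfulness at Colliders}
The two assumptions each ask for one conditional dependence per collider.

\begin{assumption}[Single shielded-collider-faithfulness (SSCF) \citep{Ng2021}]
The endpoints of each shielded collider of $\G$ are dependent given all other variables.
\end{assumption}

\begin{assumption}[Single unshielded-collider-faithfulness (SUCF) \citep{Ng2021}]
The endpoints of each unshielded collider of $\G$ are dependent given all other variables.
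\end{assumption}

\begin{remark}\label{rem:sets}
SSCF says that $\A\cap\C\subseteq\U$, and SUCF says that $\C\setminus\A\subseteq\U$. Together they say that $\C\subseteq\U$.
\end{remark}

\subsection{Bayes' Rule for Recovering a Super-Structure}
The next two theorems keep their original numbers. The second is the one that justifies restricting exact search to $\supp(\Th)$.

\begin{theorem}[\citet{Ng2021}]\label{thm:moral}
In the linear Gaussian model, SSCF and SUCF both hold if and only if $\supp(\Th)$ is the moralized graph of $\G$.
\end{theorem}

\begin{theorem}[\citet{Ng2021}]\label{thm:super}
In the linear Gaussian model, SSCF holds if and only if $\supp(\Th)$ is a super-structure of $\G$.
\end{theorem}

Both are proved in Appendix~\ref{sec:proof_main}, as follows. Regard $p_k$ as a prior for $X_k$. Then $q_k$ is the posterior, and the children of $X_k$ supply the likelihood. If this likelihood does not involve $x_j$, the update cannot create a dependence on $x_j$. It cannot destroy one either, since dividing by the likelihood reverses the update. Hence $\U$ and $\A$ agree outside $\C$. Inside $\C$, the assumptions say precisely what is required.

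For comparison, the original proof starts from the matrix identity $\Th=(\mathbf I-\B)\mathbf\Omega^{-1}(\mathbf I-\B)^{\mathsf T}$, where $\mathbf\Omega$ is the noise covariance. A first lemma expands it into
\[
\Th_{jk}=-\sigma_j^{-2}\B_{kj}-\sigma_k^{-2}\B_{jk}+\sum_{\ell\neq j,k}\sigma_\ell^{-2}\B_{j\ell}\B_{k\ell}.
\]
A second lemma places the support in the moralized graph, and each theorem then examines how this expression can vanish. That proof is already short. Ours dispenses with the matrix identity, its expansion, and the analysis of cancellations. The weights and variances do not occur in Appendix~\ref{sec:proof_main} at all. The expansion remains useful for other purposes, such as measuring the size of an entry of $\Th$.

\section{Beyond the Linear Gaussian Model}\label{sec:general}
The proof uses only positivity and \eqref{eq:factor}--\eqref{eq:dep}. For general distributions, the following standard condition takes the place of nonzero edge weights.

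\begin{assumption}[Causal minimality \citep{Peters2017}]
For each edge $X_j\to X_k$ of $\G$, the variables $X_j$ and $X_k$ are dependent given the other parents of $X_k$.
\end{assumption}

\begin{theorem}\label{thm:general}
Let the variables take values in standard Borel spaces, and let $\Pd$ have a strictly positive density with respect to a product of $\sigma$-finite measures. Under the Markov and causal minimality assumptions:
\begin{enumerate}
\item[(a)] SSCF and SUCF both hold if and only if $\U$ is the moralized graph of $\G$;
\item[(b)] SSCF holds if and only if $\U$ is a super-structure of $\G$.
\end{enumerate}
\end{theorem}

Appendix~\ref{sec:proof_general} supplies the only extra step, which is the treatment of null sets. Part (b) shows that, in this setting, the single adjacency-faithfulness of \citet{Zhang2024} is equivalent to SSCF. The theorem concerns the Markov network, which need not equal $\supp(\Th)$ for non-Gaussian data.

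Neither positivity nor causal minimality can be omitted. The two examples below have no collider, so SSCF and SUCF hold vacuously, yet the true edge $\{1,2\}$ is missing from $\U$.
\begin{itemize}
\item Take $X_1\to X_2\to X_3$, where $X_1$ is a fair bit, $X_2$ is $X_1$ flipped independently with probability $1/4$, and $X_3=X_2$. Causal minimality holds, but positivity fails, and $X_2$ is constant given $X_3$.
\item Take $X_1\to X_2$ with $X_2=X_1+N_2 \bmod 2$, where $X_1$ and $N_2$ are independent fair bits. Positivity holds, but $X_1$ and $X_2$ are independent.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We derived the super-structure and moralized-graph theorems of \citet{Ng2021} from the reversibility of Bayes' rule. Under positivity and causal minimality, the Markov network can differ from the skeleton only at pairs with a common child, whatever the form of the causal mechanisms. This gives the population-level super-structure guarantee for the non-Gaussian and discrete settings that those authors proposed as future work. Estimating the Markov network from finite samples in these settings is a separate problem, which we have not addressed.

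\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:moral} and \ref{thm:super}}\label{sec:proof_main}
One lemma serves for both theorems.

\begin{lemma}\label{lem:bayes}
Two variables $X_j$ and $X_k$ with no common child are adjacent in $\G$ if and only if they are dependent given all other variables. That is, $\A\setminus\C=\U\setminus\C$.
\end{lemma}

\begin{proof}
By acyclicity, we may name the variables so that $X_j$ is not a child of $X_k$. No child of $X_k$ then equals $X_j$ or has $X_j$ as a parent, so the positive function $L=\prod_{c\in ch(k)}p_c$ does not involve $x_j$ (an empty product is $1$). The factors of \eqref{eq:factor} that involve $x_k$ multiply to $p_kL$, and $\int p_k\,dx_k=1$. Hence
\begin{equation}\label{eq:bayes}
q_k=\frac{p_kL}{\int p_kL\,dx_k},
\qquad\text{and conversely}\qquad
p_k=\frac{q_k/L}{\int (q_k/L)\,dx_k}.
\end{equation}
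Thus $p_k$ depends on $x_j$ if and only if $q_k$ does. By \eqref{eq:edge} and \eqref{eq:dep}, this is the claim.
\end{proof}

We restate the theorems using Remark~\ref{rem:sets} and $\supp(\Th)=\U$.

\medskip\noindent{\bf Theorem \ref{thm:moral}.} \emph{$\C\subseteq\U$ if and only if $\U=\A\cup\C$.}

\begin{proof}
If part: $\A\cup\C$ contains $\C$.

Only if part: The sets $\U$ and $\A\cup\C$ both contain $\C$, and they agree outside $\C$ by Lemma~\ref{lem:bayes}.
\end{proof}

\noindent{\bf Theorem \ref{thm:super}.} \emph{$\A\cap\C\subseteq\U$ if and only if $\A\subseteq\U$.}

\begin{proof}
If part: $\A$ contains $\A\cap\C$.

Only if part: The rest of $\A$, namely $\A\setminus\C$, lies in $\U$ by Lemma~\ref{lem:bayes}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:proof_general}

\begin{proof}
Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be the dominating measure, and read $dx_k$ as $\mu_k(dx_k)$. By positivity, $\Pd$ and $\mu$ have the same null sets. Define the conditional densities $p_i$ and $q_k$ as ratios of marginal densities; they are positive and finite almost everywhere (a.e.). For a distribution with a density with respect to a product measure, the Markov assumption is equivalent to the factorization \eqref{eq:factor} holding a.e.\ \citep[Theorem~3.27]{Lauritzen1996}.

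Read ``does not depend on $x_j$'' as ``equals a.e.\ a measurable function of the other coordinates.'' For $j,k\notin S$, the variables $X_j$ and $X_k$ are independent given $\X_S$ exactly when the conditional density of $X_k$ given $(X_j,\X_S)$ does not depend on $x_j$. Taking $S$ to be all other indices gives \eqref{eq:dep}. Taking $S=pa(k)\setminus\{j\}$ for $j\in pa(k)$, causal minimality gives the forward implication of \eqref{eq:edge}. The reverse implication holds because $p_k$ is a function of $x_k$ and $x_{pa(k)}$ only.

The normalizer $Z=\int p_kL\,dx_k$ equals $\int p\,dx_k$ divided by the product of the $p_i$ with $i\notin\{k\}\cup ch(k)$. It is therefore positive and finite a.e., and the second normalizer in \eqref{eq:bayes} is $1/Z$. So \eqref{eq:bayes} holds a.e. By Tonelli's theorem, changing $p_k$ or $q_k$ on a null set changes the right-hand sides of \eqref{eq:bayes} only on a null set. Lemma~\ref{lem:bayes} and the two equivalences after it now follow as written, and these equivalences are (a) and (b).
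\end{proof}

\end{document}
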